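# A Short Proof of Additivity for Markov Blankets and Markov Boundaries

Claude

*Autonomous unpublished manuscript*

## Abstract

A Markov blanket (Mb) screens a set of targets off from all other variables, and a Markov boundary (MB) is a minimal Mb. The additivity theorem of Liu and Liu (2018) says that, under local intersection, pooling the blankets or boundaries of the targets and deleting the targets gives a blanket or boundary of the whole target set. First, we derive the blanket property, minimality and uniqueness from one chain of three implications. Second, we show by a four-variable example that the statement for three or more targets is false when read literally. Our proof covers two target sets exactly as published, and any number of targets under the hypothesis that the published induction requires. In both cases half of the local intersection assumption can be dropped. Finally, the same chain gives a necessary and sufficient condition for additivity.

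**Keywords:** Markov blanket, Markov boundary, additivity, local intersection, saturated conditional independence

## 1. Introduction

Markov blankets and Markov boundaries describe which variables must be observed in order to predict a target as well as all the variables together would. They are therefore basic to Bayesian networks (BNs) and to feature selection (Pearl, 1988; Statnikov et al., 2013). With several targets, one would like to assemble the joint boundary from the individual ones. When taking the union and deleting the targets achieves this, the boundaries are called *additive*.

Several earlier results bear on this question. Under the global intersection property, the boundaries of single variables are the neighborhoods of a Markov network (Pearl and Paz, 1985; Pearl, 1988), and additivity can be deduced from that representation. Gasse et al. (2014) related individual and joint boundaries under faithfulness, and Gasse et al. (2015) studied multi-label feature selection under composition. Cohen and Parmentier (2019) characterized blankets of vertex sets in graphs. Liu and Liu (2018, Theorems 2 and 3) stated additivity under a *local* intersection assumption. Theirs is the only proof we know under that assumption.

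This paper gives a shorter proof. Instead of constructing a blanket and then showing separately that it is minimal and unique, we determine all blankets of the target set at once.

Section 2 fixes notation and recalls the published theorem. Subsection 3.1 presents the new argument. Subsection 3.2 gives the exact condition for additivity and two examples that delimit the hypotheses. Section 4 concludes, and Appendix A contains all proofs.

## 2. Preliminaries and Motivations

Throughout, $V$ is a finite set of jointly distributed random variables, and all sets of variables are subsets of $V$. A variable is identified with the singleton containing it. No graph is needed, so the results apply in particular to every BN.

### 2.1 Preliminaries

We use only the following standard properties of conditional independence, valid for pairwise disjoint sets under every distribution (Dawid, 1979; Pearl, 1988):

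- *triviality*: $R \perp\!\!\!\perp \emptyset \mid Z$;
- *symmetry*: $R \perp\!\!\!\perp A \mid Z$ implies $A \perp\!\!\!\perp R \mid Z$;
- *decomposition*: $R \perp\!\!\!\perp A\cup B \mid Z$ implies $R \perp\!\!\!\perp A \mid Z$;
- *weak union*: $R \perp\!\!\!\perp A\cup B \mid Z$ implies $R \perp\!\!\!\perp A \mid Z\cup B$;
- *contraction*: $R \perp\!\!\!\perp A \mid Z\cup B$ and $R \perp\!\!\!\perp B \mid Z$ imply $R \perp\!\!\!\perp A\cup B \mid Z$.

**Definition 1** *A set $M\subseteq V\setminus T$ is an Mb of $T$ if $T \perp\!\!\!\perp V\setminus(T\cup M) \mid M$. An MB of $T$ is an Mb that is minimal under inclusion.* ■

For pairwise disjoint $A,B,R,Z$, the sets $A$ and $B$ are *information equivalent with respect to $R$ given $Z$* (Lemeire et al., 2012; Statnikov et al., 2013) if

$$R \perp\!\!\!\perp A \mid Z\cup B,\qquad R \perp\!\!\!\perp B \mid Z\cup A,\qquad R \not\perp\!\!\!\perp A \mid Z,\qquad R \not\perp\!\!\!\perp B \mid Z .$$

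**Definition 2 (Local Intersection; Liu and Liu, 2018)** *A set $T$ satisfies local intersection if it meets both conditions below.*

- *Type I: no disjoint $A,B\subseteq T$ are information equivalent with respect to $R$ given $Z$, for any disjoint $R,Z\subseteq V\setminus T$.*
- *Type II: for pairwise disjoint $A,B,Z\subseteq V\setminus T$, the sets $A$ and $B$ are never information equivalent with respect to $T$ given $Z$.* ■

### 2.2 Motivations

Let $T=T_1\cup\dots\cup T_k$ satisfy local intersection, and put $N=(M_1\cup\dots\cup M_k)\setminus T$. Liu and Liu (2018) make two assertions.

- Their Theorem 2: if each $M_i$ is an Mb of $T_i$, then $N$ is an Mb of $T$.
- Their Theorem 3: if each $M_i$ is the unique MB of $T_i$, then $N$ is the unique MB of $T$.

Part (i) of each theorem concerns two arbitrary sets, and part (ii) concerns $k$ single variables.

The published proof has three stages, each with its own appeal to intersection. The first shows that $N$ is an Mb. The second proves minimality: it builds an auxiliary set from a smaller blanket, rewrites several independence statements, and applies intersection at the target $T_1$. The third is a separate lemma on uniqueness. Parts (ii) are then obtained by induction.

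Besides its length, this argument uses instances of intersection that Definition 2 does not supply for $T$. The second stage uses the type-II condition for $T_1$, and the induction uses local intersection for the sets $T_1\cup\dots\cup T_j$. We shall see that the first of these uses can be avoided, whereas some additional hypothesis is needed when $k\geqslant3$.

## 3. Blankets and Boundaries of Multiple Targets

Let $T_1,\dots,T_k\subseteq V$ be arbitrary sets, possibly overlapping, and let $M_i$ be an Mb of $T_i$. Put

$$U_j=T_1\cup\dots\cup T_j,\qquad T=U_k,\qquad N=(M_1\cup\dots\cup M_k)\setminus T .$$

### 3.1 Additivity under Local Intersection

We describe a blanket by the variables it leaves out. For disjoint $A$ and $R$, write

$$A\parallel R \qquad\text{for}\qquad A \perp\!\!\!\perp R \mid V\setminus(A\cup R).$$

Such statements are known as *saturated*, or *fixed-context*, independences (Geiger and Pearl, 1993). The relation $\parallel$ is symmetric, and $A\parallel R$ says exactly that $V\setminus(A\cup R)$ is an Mb of $A$. It obeys two rules.

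**Lemma 1** *Let $R$ be disjoint from $A\cup B$.*

(a) *If $A\parallel R$, then $A'\parallel R'$ for all $A'\subseteq A$ and $R'\subseteq R$.*

(b) *If $A\parallel R$ and $B\parallel R$, then $A\cup B\parallel R$, unless $A$ and $B\setminus A$ are information equivalent with respect to $R$ given $V\setminus(A\cup B\cup R)$.* ■

**Theorem 1 (Additivity of Mb and MB)** *Assume that $U_2,\dots,U_k$ satisfy the type-I condition. Then:*

(i) *$N$ is an Mb of $T$.*

(ii) *If each $M_i$ is the unique MB of $T_i$, then $N$ is the unique MB of $T$.* ■

The idea is that a set of non-target variables can be discarded for $T$ exactly when it can be discarded for every $T_i$. If $M_i$ is the unique MB of $T_i$, the set can be discarded for $T_i$ exactly when it misses $M_i$.

For $k=2$, the assumption is just the type-I condition for $T$. So Theorem 1 contains parts (i) of both published theorems, without the type-II condition. For general $k$ it contains parts (ii) under the hypothesis used by the published induction, again without the type-II condition.

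A reader who prefers to derive the uniqueness of each $M_i$ can assume the type-II condition for each $T_i$. The fact needed is Lemma 2 of Liu and Liu (2018), which follows at once from Lemma 1(b). It is not used in the proof of Theorem 1.

**Remark 1** *A set satisfying the type-II condition has a unique MB.* ■

### 3.2 Additivity in the General Case

The first example shows that, for three targets, local intersection of $T$ alone is not enough. Thus parts (ii) of the published theorems are false as literally worded.

**Example 1** *Let $V=\{T_1,T_2,T_3,X\}$, with $(T_1,T_2,T_3)$ uniform on $\{000,011,101,110\}$. Let $X$ be binary, with $\mathbb P(X=1\mid T)$ equal to $2/3$ at $000$ and to $1/3$ elsewhere. Then $T$ satisfies local intersection, and $M_i=T\setminus T_i$ is the unique MB of $T_i$. However, $N=\emptyset$ is not an Mb of $T$.* ■

The second example shows that uniqueness of the $M_i$ is a real hypothesis. It does not follow from local intersection of $T$, and it cannot be omitted.

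**Example 2** *Let $a,b,c$ be independent fair bits, and let $V=\{T_1,T_2,X,Y\}$ with $T_1=a$, $X=(a,b)$ and $T_2=Y=(a,b,c)$. Then $T=\{T_1,T_2\}$ satisfies local intersection, $M_1=\{X\}$ is an MB of $T_1$, and $M_2=\{Y\}$ is an MB of $T_2$. However, $N=\{X,Y\}$ is not an MB of $T$.* ■

Example 1 raises the question of which hypothesis is exactly right. The proof of Theorem 1 answers it: only $k-1$ particular equivalences matter.

**Theorem 2** *Put $Q=V\setminus(T\cup N)$, and make no intersection assumption. The following are equivalent:*

(i) *$N$ is an Mb of $T$.*

(ii) *For no $j\in\{2,\dots,k\}$ are $U_{j-1}$ and $T_j\setminus U_{j-1}$ information equivalent with respect to $Q$ given $N\cup(T\setminus U_j)$.*

*If each $M_i$ is the unique MB of $T_i$, they are also equivalent to:*

(iii) *$N$ is the unique MB of $T$.* ■

Every hypothesis that guarantees additivity must therefore imply condition (ii). One could, for instance, amend the type-I condition for $T$ by allowing $Z$ to contain targets outside $A\cup B$. That condition directly implies (ii), so the published statements hold for all $k$ under this reading too.

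## 4. Concluding Remarks

We have obtained both additivity theorems from one argument. We close with two remarks.

(i) The saving lies in minimality and uniqueness. Two of the three stages of the published proof are replaced by reading one chain of implications backwards. That direction uses only symmetry, weak union and the finiteness of $V$. It shows that, when the $M_i$ are unique MBs, every Mb of $T$ contains $N$ under any distribution.

(ii) The ingredients are not new. The forward direction, weak union followed by intersection, is the argument of Liu and Liu (2018, Theorem 2) in different notation, and the contraction step in Lemma 1(b) is that of their Lemma 1. Remark 1 follows the classical uniqueness argument of Pearl and Paz (1985). The view of a unique boundary as a set contained in every blanket is also familiar; see Wang and Wang (2017, Lemma 5 and Theorem 2) and, for graphs, Cohen and Parmentier (2019). What we add is the intersection-free converse that completes the chain, together with Theorem 2 and the two examples.

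## Appendix A. Proofs

The first two proofs form the complete proof of additivity.

**Proof of Lemma 1** (a) By weak union and symmetry, we may move $R\setminus R'$ and $A\setminus A'$ into the conditioning set.

(b) Put $C=B\setminus A$ and $Z=V\setminus(A\cup B\cup R)$. We have $A\parallel R$ and, by (a), $C\parallel R$. These say $R \perp\!\!\!\perp A\mid Z\cup C$ and $R \perp\!\!\!\perp C\mid Z\cup A$. If $A$ and $C$ are not information equivalent, then $R \perp\!\!\!\perp A\mid Z$ or $R \perp\!\!\!\perp C\mid Z$. In either case, contraction gives $R \perp\!\!\!\perp A\cup C\mid Z$. ■

**Proof of Theorem 1** Let $M\subseteq V\setminus T$ and $R=V\setminus(T\cup M)$. Then

$$N\subseteq M\iff R\cap M_i=\emptyset\ \text{ for all } i\ \implies\ T_i\parallel R\ \text{ for all } i\iff T\parallel R. \tag{1}$$

The first step is the definition of $N$. The second is Lemma 1(a), applied to $T_i\parallel V\setminus(T_i\cup M_i)$. In the third, "$\Leftarrow$" is Lemma 1(a). For "$\Rightarrow$", apply Lemma 1(b) to $A=U_{j-1}$ and $B=T_j$ for $j=2,\dots,k$ in turn; the type-I condition for $U_j$ excludes the exception.

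The last statement in (1) says that $M$ is an Mb of $T$. Taking $M=N$ proves (i).

Under the hypothesis of (ii), the second step reverses. If $T_i\parallel R$, then $V\setminus(T_i\cup R)$ is a finite Mb of $T_i$. It therefore contains an MB, which must be $M_i$, so $R\cap M_i=\emptyset$. Hence the Mbs of $T$ are exactly the subsets of $V\setminus T$ containing $N$, which proves (ii). ■

**Proof of Remark 1** Let $S$ satisfy the type-II condition. The family of sets $A\subseteq V\setminus S$ with $A\parallel S$ contains $\emptyset$, and it is closed under unions by Lemma 1(b) with $R=S$. So it has a largest member, whose complement in $V\setminus S$ is an Mb of $S$ contained in every other. ■

**Proof of Theorem 2** Note that $N\cup(T\setminus U_j)=V\setminus(U_j\cup Q)$.

- (ii) $\Rightarrow$ (i): Read (1) forwards with $M=N$ and $R=Q$. The exceptions arising from Lemma 1(b) are precisely those that (ii) excludes.
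- (i) $\Rightarrow$ (ii): From $T\parallel Q$, Lemma 1(a) gives $U_j\parallel Q$. Decomposition then gives $Q \perp\!\!\!\perp U_{j-1}\mid V\setminus(U_j\cup Q)$, which rules out the equivalence.
- (i) $\Leftrightarrow$ (iii): If the $M_i$ are unique MBs, the backward implications in (1) hold without any intersection assumption. So every Mb of $T$ contains $N$, and $N$ is the unique MB if and only if it is an Mb. ■

In both examples we use that, by triviality, an information equivalence of $A$ and $B$ with respect to $R$ requires all three sets to be nonempty. Each distribution forms a BN with any complete directed acyclic graph on $V$.

**Proof for Example 1** The type-II condition holds because $V\setminus T=\{X\}$ has no two disjoint nonempty subsets.

A violation of the type-I condition would have $R=\{X\}$ and $Z=\emptyset$. Since $|T|=3$, one of $A,B$ would be a singleton, say $B=\{T_i\}$. Decomposition would then give $X \perp\!\!\!\perp T_j\mid T_i$ for any $T_j\in A$. This is false, because

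$$\mathbb P(X=1\mid T_i=0,T_j=0)=\tfrac23,\qquad \mathbb P(X=1\mid T_i=0,T_j=1)=\tfrac13 .$$

Each $T_i$ is the sum modulo 2 of the other two targets, so $T\setminus T_i$ is an Mb of $T_i$. Any Mb $M$ of $T_i$ satisfies $\mathbb P(T_i\mid M)=\mathbb P(T_i\mid V\setminus T_i)$, and hence determines $T_i$. For $j\neq i$, all eight values of $(T_i,T_j,X)$ have positive probability, so no subset of $\{T_j,X\}$ determines $T_i$. Thus every Mb of $T_i$ contains $T\setminus T_i$, which is therefore the unique MB.

Finally, $N=\emptyset$ is not an Mb of $T$, since $X$ depends on $T$. ■

**Proof for Example 2** A violation of the type-I condition would make $T_1$ and $T_2$ equivalent with respect to a nonempty $R\subseteq\{X,Y\}$ given some $Z\subseteq\{X,Y\}\setminus R$. If $Z\neq\emptyset$, then $Z$ determines $T_1$, so $R \perp\!\!\!\perp T_1\mid Z$. If $Z=\emptyset$, then $R \not\perp\!\!\!\perp T_2\mid T_1$, since $R$ and $T_2$ both reveal $b$. Neither case is an equivalence.

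A violation of the type-II condition would require $T \perp\!\!\!\perp Y\mid X$. This fails because $T$ and $Y$ both reveal $c$.

The variable $X$ determines $T_1$, the variable $Y$ determines $T_2$, and $\emptyset$ is an Mb of neither target. So $\{X\}$ and $\{Y\}$ are MBs of $T_1$ and $T_2$, respectively. Since $Y$ determines all of $T$, the proper subset $\{Y\}$ of $N$ is already an Mb of $T$. ■

## References

Victor Cohen and Axel Parmentier. Two generalizations of Markov blankets. arXiv:1903.03538, 2019.

A. Philip Dawid. Conditional independence in statistical theory. *Journal of the Royal Statistical Society, Series B*, 41(1):1–31, 1979.

Maxime Gasse, Alex Aussem, and Haytham Elghazel. A hybrid algorithm for Bayesian network structure learning with application to multi-label learning. *Expert Systems with Applications*, 41(15):6755–6772, 2014. arXiv:1506.05692.

Maxime Gasse, Alex Aussem, and Haytham Elghazel. On the optimality of multi-label classification under subset zero-one loss for distributions satisfying the composition property. In *Proceedings of the 32nd International Conference on Machine Learning*, pages 2531–2539, 2015.

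Dan Geiger and Judea Pearl. Logical and algorithmic properties of conditional independence and graphical models. *The Annals of Statistics*, 21(4):2001–2021, 1993.

Jan Lemeire, Stijn Meganck, Francesco Cartella, and Tingting Liu. Conservative independence-based causal structure learning in absence of adjacency faithfulness. *International Journal of Approximate Reasoning*, 53(9):1305–1325, 2012.

Xu-Qing Liu and Xin-Sheng Liu. Markov blanket and Markov boundary of multiple variables. *Journal of Machine Learning Research*, 19(43):1–50, 2018.

Judea Pearl. *Probabilistic Reasoning in Intelligent Systems: Networks of Plausible Inference*. Morgan Kaufmann, 1988.

Judea Pearl and Azaria Paz. Graphoids: A graph-based logic for reasoning about relevance relations. Technical report, Computer Science Department, UCLA, 1985.

Alexander Statnikov, Nikita I. Lytkin, Jan Lemeire, and Constantin F. Aliferis. Algorithms for discovery of multiple Markov boundaries. *Journal of Machine Learning Research*, 14:499–566, 2013.

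Yue Wang and Linbo Wang. On the boundary between qualitative and quantitative measures of causal effects. arXiv:1711.04466, 2017.
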